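\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\JP}{JP}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Exact Sparse Recovery from Modulo Observations\\ with Any Number of Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse signal $x^*\in\R^n$ from Gaussian measurements that are recorded modulo $R$. Shah and Hegde proved exact recovery from $O(s\log n)$ such measurements when they span two periods and a good initial estimate is given. We remove both assumptions and identify the cost of folding. If $\norm{x^*}_2\le\gamma R$, an efficient decoder recovers $x^*$ exactly from $(1+\eps)\Lambda(\gamma)D$ measurements. Here $D\le2s\log(en/s)$ is the Donoho--Tanner count for unfolded measurements, and $1/\Lambda(\gamma)$ is the normalized Fisher information of a wrapped Gaussian. The guarantee is non-asymptotic and covers all $s$, $n$ and $\gamma$. In the two-period regime $\Lambda\to1$, so folding costs nothing to first order. In the under-determined regime, with a constant factor more measurements, a simple iteration recovers all such signals simultaneously and is stable under noise. Finally, for $s=n^{o(1)}$, we prove a lower bound for low-degree polynomial tests that matches our count, including its leading constant.
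\end{abstract}

\section{Introduction}
\subsection{Motivation}
A modulo sensor avoids saturation by resetting whenever its input crosses a multiple of a period $R$. Placed behind a compressive measurement system, it records
\begin{equation}\label{eq:model}
y_i=\ip{a_i}{x^*}\bmod R,\qquad i=1,\dots,m,
\end{equation}
where $x^*\in\R^n$ is $s$-sparse and the $a_i$ are the rows of a standard Gaussian matrix $A$. The number of resets in each measurement, called its bin index, is lost. We wish to recover $x^*$ exactly and efficiently, with $m$ much smaller than $n$.

Shah and Hegde \cite{SH} treat the case in which every $\ip{a_i}{x^*}$ lies in $[-R,R]$, so that each bin index has two possible values. Their main theorem assumes an estimate $x^0$ with $\norm{x^0-x^*}_2\le\delta\norm{x^*}_2$ for a small $\delta$. It shows that one round of their algorithm MoRAM then returns $x^*$ from $O(s\log n)$ measurements. They leave open both the analysis of the initialization and the extension to more periods.

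The restriction to two periods is severe. For a fixed signal it requires $\norm{x^*}_2=O(R/\sqrt{\log m})$, whereas modulo sensors are meant for inputs that exceed $R$. We therefore ask how many measurements an efficient decoder needs as a function of the ratio $\norm{x^*}_2/R$.

\subsection{Our contributions}
Let $J(v)$ be the Fisher information of the distribution $\mathcal N(0,v)$ reduced modulo $1$. We define the \emph{folding factor}
\[
\Lambda(\gamma)=\frac1{\gamma^2J(\gamma^2)},\qquad\text{which satisfies}\qquad
1\le\Lambda(\gamma)\le\frac{\sinh(4\pi^2\gamma^2)}{4\pi^2\gamma^2}.
\]
The upper bound is asymptotically exact as $\gamma\to0$ and as $\gamma\to\infty$. Let $D=D(s,n)\le2s\log(en/s)$ be the usual count of linear Gaussian measurements for basis pursuit, defined in \eqref{eq:D}. We prove three results for signals with $\norm{x^*}_2\le\gamma R$. None of them assumes an initial estimate or limits the number of periods.

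\emph{Exact recovery with an explicit constant} (Theorem~\ref{thm:main}). This is our main result. For every $\eps\in(0,1]$, an efficient decoder recovers any fixed $x^*$ with probability at least $1-C_\eps e^{-c_\eps m/\Lambda(\gamma)}$, provided that
\begin{equation}\label{eq:main}
m\ge(1+\eps)\,\Lambda(\gamma)\,D(s,n).
\end{equation}
The constants depend only on $\eps$, so $\gamma$ may grow with $n$. In the regime of \cite{SH} we have $\Lambda(\gamma)\to1$, and \eqref{eq:main} becomes the count for measurements that were never folded. When $m/D$ is large, \eqref{eq:main} admits $\gamma$ up to $(1-o(1))\sqrt{\log(m/D)}/(2\pi)$, compared with $O(1/\sqrt{\log m})$ in \cite{SH}.

\emph{Uniform and stable recovery} (Theorem~\ref{thm:uniform}). If $C\Lambda(\gamma)s\log(en/s)\le m\le n$, then one matrix serves all signals. A thresholded iteration started at zero converges geometrically. Under sufficiently small adversarial noise it reaches an error proportional to the noise level.

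\emph{A matching low-degree bound} (Theorem~\ref{thm:lower}). Suppose that $s=n^{o(1)}$, that $\gamma$ is bounded away from zero, and that $m\le\min\{n,(2-\eps)\Lambda(\gamma)s\log n\}$. Then polynomials in $A$ of degree up to $cs/\gamma^2$, with coefficients depending arbitrarily on $y$, cannot detect the signal. Since $s+1$ measurements already determine $x^*$ (Lemma~\ref{lem:unique}), the obstacle is computational. This result is evidence that \eqref{eq:main} is the right threshold. It is not a lower bound for all efficient algorithms.

\subsection{Techniques}
MoRAM begins by guessing the bin indices. When $\gamma$ is large most guesses are wrong, so we postpone this step to the end. For any estimate $x$, the residual $y-Ax$ is a modulo observation of the error $x^*-x$. A periodic function of the residual can therefore be evaluated without knowing any bin index.

With the best periodic function, back-projection turns an error of norm $\tau R$ into Gaussian noise of variance about $\tau^2R^2\Lambda(\tau)/m$ per coordinate. Soft thresholding then multiplies the squared error by at most about $\Lambda(\tau)D/m$. A Poincar\'e inequality shows that $\Lambda$ is monotone. Thus the first step is the hardest, and \eqref{eq:main} is the condition for it to contract.

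Reusing the measurements requires a correction term, as in approximate message passing. We show that a suitable correction lies in a bounded ball of a known subspace of constant dimension, and we search that ball on a grid. This gives a finite-sample proof at every sparsity level. The last step rounds the bin indices and, as in \cite{SH}, removes the few wrong ones by Justice Pursuit.

\subsection{Paper organization}
Section~\ref{sec:prior} reviews related results, and Section~\ref{sec:prelim} sets up the model and tools. The algorithms appear in Section~\ref{sec:algo} and their analysis in Section~\ref{sec:analysis}. Section~\ref{sec:disc} discusses limitations.

\section{Prior work}\label{sec:prior}
\subsubsection*{Modulo recovery}
Unlimited sampling \cite{BKR} recovers band-limited functions from oversampled modulo data. For sparse vectors and Gaussian measurements, the closest work is \cite{SH}, whose journal version \cite{SH2} also uses two periods. Prasanna, Sriram and Murthy \cite{PSM} show that $2s+1$ measurements identify all $s$-sparse vectors, and they decode with a mixed-integer program. Abdalla, Freeman, Ramos and Taylor \cite{AFRT} prove sharp stability estimates for the folded measurement map. They remark that they know of no algorithm for stable recovery from random folded measurements.

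\subsubsection*{Nonlinear observations}
The generalized Lasso \cite{PV} gives approximate recovery under general nonlinearities. Genzel and Stollenwerk \cite{GS} obtain uniform guarantees, with error of order $m^{-1/4}$ for modulo measurements. Abdalla, Balan and Chen \cite{ABC} bring uniform rates to within logarithmic factors of the nonuniform ones. For fixed $\gamma$, it is natural to use such an estimator to initialize the argument of \cite{SH}. That route leaves an unspecified constant depending on $\gamma$ in the measurement count. Our aim is to determine this constant.

\subsubsection*{Message passing}
Donoho, Maleki and Montanari \cite{DMM} linked iterative soft thresholding to the Donoho--Tanner transition \cite{DT}, and Rangan \cite{Rangan} extended the method to nonlinear channels. Musa, Jung and Goertz \cite{MJG} applied it to modulo measurements under a Bernoulli--Gaussian prior. Takeuchi \cite{Takeuchi} proves state evolution and asymptotic reconstruction thresholds at sublinear sparsity, for a fixed channel and i.i.d.\ nonzero entries. Our Algorithm~\ref{alg:score} follows this line of work, and its analysis uses Gaussian conditioning \cite{Bolthausen,BM} in a form close to that of Li and Wei \cite{LW}. Our guarantee differs in giving exact equality at finite size, for an arbitrary signal, uniformly in $\gamma$.

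\subsubsection*{Computational limits}
Model \eqref{eq:model} is noiseless continuous learning with errors \cite{BRST} with a sparse secret. Noisy sparse versions are hard for large $\gamma$ under lattice assumptions \cite{GVV}. Without noise, lattice reduction succeeds from $n+1$ samples \cite{SZB}, but that method does not apply when $m<n$. Our lower bound adapts the conditional low-degree argument that Bandeira et al.\ \cite{FP} developed for sparse linear regression. Table~\ref{tab} compares the recovery guarantees.

\begin{table}[t]
\centering
\caption{Recovery from Gaussian modulo measurements.}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Periods & Measurements & Decoder & Conclusion\\
\midrule
\cite{SH} & two & $O(s\log n)$ & efficient, given a close $x^0$ & exact\\
\cite{PSM} & any & $2s+1$ & combinatorial & identifiability\\
\cite{GS} & any & depends on accuracy & convex & approximate\\
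\cite{SZB} & any & $n+1$ & lattice reduction & sparsity not used\\
Theorem~\ref{thm:uniform} & any & $C\Lambda(\gamma)s\log(en/s)$, if at most $n$ & efficient & exact, uniform, stable\\
Theorem~\ref{thm:main} & any & $(1+\eps)\Lambda(\gamma)D(s,n)$ & efficient & exact, fixed signal\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\norm\cdot$ for the Euclidean or operator norm, $w_I$ for the restriction of $w$ to the coordinates in $I$, and $\norm w_{(j)}=\max_{|I|\le j}\norm{w_I}$. The projections onto a subspace $U$ and its orthogonal complement are $\Pi_U$ and $\Pi_U^\perp$. Scalar functions act entrywise, $\sgn(0)=1$, and $v/\norm v$ means $0$ when $v=0$. The operator $H_k$ keeps $k$ entries of largest magnitude, and is the identity if $k\ge n$. Soft thresholding is $\eta_\lambda(z)=\sgn(z)(|z|-\lambda)_+$. Throughout, $Z\sim\mathcal N(0,1)$ and $\omega=2\pi$. The positive constants $c,C$ are absolute, and $c_\eps,C_\eps$ depend only on $\eps$. Their values may change from line to line.

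\subsection{Mathematical model}
After dividing $y$ and $x^*$ by $R$, we may take $R=1$. Thus
\[
y=Ax^*\bmod1,\qquad\norm{x^*}_0\le s,\qquad\norm{x^*}\le\gamma,
\]
where $A\in\R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and $1\le s\le n$. The decoder knows the upper bounds $s$ and $\gamma$. Reducing the observations of \cite{SH} modulo $R$ gives this model, so our decoders also apply to their data.

The density of $\sqrt vZ\bmod1$ and its Fisher information are
\begin{equation}\label{eq:p}
p_v(z)=1+2\sum_{j\ge1}e^{-\omega^2j^2v/2}\cos(\omega jz),\qquad
J(v)=\int_0^1\frac{p_v'(z)^2}{p_v(z)}\,dz .
\end{equation}
The function $p_v(z)$ is positive and smooth for $v>0$, and it solves $\partial_vp_v=p_v''/2$. We put
\[
\Lambda(\tau)=\frac1{\tau^2J(\tau^2)},\qquad
\psi_\tau=-\frac{(\log p_{\tau^2})'}{J(\tau^2)},\qquad
\chi(\tau)=e^{-\omega^2\tau^2/2}.
\]
The function $\psi_\tau$ is $1$-periodic, and integration by parts gives
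\begin{equation}\label{eq:psi}
\E\psi_\tau'(\tau Z)=1,\qquad\E\psi_\tau(\tau Z)^2=\tau^2\Lambda(\tau).
\end{equation}

The linear measurement count is
\begin{equation}\label{eq:D}
D=\min_{\theta\ge0}\big\{s(1+\theta^2)+(n-s)\,\E(|Z|-\theta)_+^2\big\},
\end{equation}
and $\theta$ will denote a minimizer. As a function of $s/n$, the ratio $D/n$ is the Donoho--Tanner curve \cite{DT,ALMT}. We have
\begin{equation}\label{eq:Dbounds}
\max\{s,\;cs\log(en/s)\}\le D\le2s\log(en/s).
\end{equation}
For the upper bound, evaluate \eqref{eq:D} at $\sqrt{2\log(n/s)}$ and use $\E(|Z|-t)_+^2\le e^{-t^2/2}$. The lower bound is immediate if $\theta^2\ge\frac12\log(n/s)$. Otherwise $\E(|Z|-\theta)_+^2\ge ce^{-\theta^2}\ge c\sqrt{s/n}$, which gives $D\ge c\sqrt{ns}$.

For a fixed $x^*$, choose a set $S$ of size $s$ containing its support, and define
\[
\mathcal K=\{z:\ z_j=\theta\sgn(x_j^*)\text{ for }j\in S,\ |z_j|\le\theta\text{ for }j\notin S\},\qquad
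N(v)=\max_{z\in\mathcal K}\ip zv,
\]
\begin{equation}\label{eq:d}
d(w)=\operatorname{dist}(w,\mathcal K)=\max_{\norm v\le1}\{\ip wv-N(v)\}.
\end{equation}
Every element of $\mathcal K$ is a subgradient of $\theta\norm\cdot_1$ at $x^*$. The function $d$ is convex and $1$-Lipschitz, and $d(0)\le\sqrt D$. For a standard Gaussian $\xi\in\R^n$ we have $\E d(\xi)^2=D$, so Gaussian concentration gives
\begin{equation}\label{eq:dtail}
\Pr\{d(\xi)>\sqrt D+t\}\le e^{-t^2/2}.
\end{equation}

\subsection{Probabilistic tools}
We use standard net bounds and the Gaussian, Hoeffding and Bernstein concentration inequalities \cite{Vershynin}. We also use the Gaussian Poincar\'e inequality $\Var f(\sqrt vZ)\le v\,\E f'(\sqrt vZ)^2$ and two comparison theorems.

\emph{Sudakov--Fernique} \cite{AT}. If two bounded Gaussian processes satisfy $\E X_a=\E Y_a$ and $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then $\E\sup X\le\E\sup Y$.

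\emph{Gordon} \cite{Gordon,TOH}. Let $\mathcal U,\mathcal V$ be compact, let $N$ be continuous, and let $g,\xi$ be independent standard Gaussian vectors. For every real $t$,
\begin{equation}\label{eq:gordon}
\Pr\Big\{\min_{v\in\mathcal V}\max_{u\in\mathcal U}\big[\ip u{Av}+N(v)\big]<t\Big\}
\le2\Pr\Big\{\min_{v\in\mathcal V}\max_{u\in\mathcal U}\big[\norm v\ip gu+\norm u\ip\xi v+N(v)\big]\le t\Big\}.
\end{equation}

\section{Sparse signal recovery}\label{sec:algo}
Our decoders first construct a prediction $w$ of the unfolded vector $Ax^*$. They then round to
\[
\unfold(w)=y+\operatorname{round}(w-y),
\]
which agrees with $Ax^*$ in every coordinate where $|w_i-\ip{a_i}{x^*}|<1/2$.

\subsection{Descent with the sine of the residual}
Algorithm~\ref{alg:sine} rests on the identity $\E[a\sin(\omega\ip ah)]=\omega\chi(\norm h)h$. The back-projected sine of the residual points towards the signal, although it may be very short. We therefore normalize it and use geometrically decreasing steps, as in classical subgradient methods \cite{Goffin}. As in \cite{JTK}, we keep $k>s$ entries to reduce the loss from thresholding.

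\begin{algorithm}[h]
\caption{\textsc{Sine descent}}\label{alg:sine}
\begin{algorithmic}
\State \textbf{Inputs:} $y$, $A$, sparsity level $k$, radius $\gamma$, starting point $x^0$ (by default $0$)
\For{$t=0,1,2,\dots$}
\State $\gamma_t\gets(3/4)^t\gamma$
\State $v^t\gets H_{2k}\big(A^\top\sin(\omega(y-Ax^t))\big)$
\State $x^{t+1}\gets H_k\big(x^t+\frac12\gamma_t\,v^t/\norm{v^t}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Descent with the score of the residual}
To reach \eqref{eq:main} we replace the sine by $\psi_\tau$. Fix $\eps\in(0,1]$ and choose the following constants in order. All depend only on $\eps$.
\begin{itemize}
\item Put $\rho=1-\eps/8$ and $\kappa=\eps/32$.
\item Take $\mu,\zeta$ from Lemma~\ref{lem:jp}, and put $\bar\tau=\sqrt\zeta/6$.
\item Take $\bar\gamma\ge1$ from Lemma~\ref{lem:large}, and an integer $T$ with $\rho^T\bar\gamma\le\bar\tau$.
\item Let $L\ge1$ bound $|\psi_\tau(z)|$, $|\partial_z\psi_\tau(z)|$ and $|\partial_\tau\psi_\tau(z)|$ for $\tau\in[\bar\tau,\bar\gamma]$ and $z\in\R$. Put $\delta=\eps\bar\tau/(80L)$.
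\end{itemize}
Algorithm~\ref{alg:score} makes two choices in each round, and we run it for every sequence of choices. Since $\dim U_t\le T$, grids in an orthonormal basis of $U_t$ provide nets of size at most $C_\eps$. Hence there are at most $C_\eps$ branches.

\begin{algorithm}[h]
\caption{\textsc{Score descent} (one branch)}\label{alg:score}
\begin{algorithmic}
\State \textbf{Inputs:} $y$, $A$, $s$, $\eps$
\State $x^0\gets0$, \ $U_0\gets\{0\}\subset\R^m$
\For{$t=0,\dots,T$}
\State Choose $b^t$ from a $\delta\sqrt m$-net of $\{b\in U_t:\norm b\le4\bar\gamma\sqrt m\}$
\State Choose $\tau_t$ from a $\delta$-net of $[\bar\tau,\bar\gamma]$
\State Output the prediction $w^t\gets\Pi_{U_t}^\perp Ax^t+b^t$
\State $r^t\gets\psi_{\tau_t}(y-w^t)$, \ $\sigma_t\gets\norm{r^t}/m$, \ $U_{t+1}\gets U_t+\spn(r^t)$
\State $x^{t+1}\gets\eta_{\theta\sigma_t}(x^t+A^\top r^t/m)$
\EndFor
\end{algorithmic}
\end{algorithm}

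\subsection{The complete decoder}
For large $\gamma$ the sine is almost as efficient as the score, and $\Lambda$ is so steep that only the first step needs the sharp constant. Algorithm~\ref{alg:full} treats this case separately. In both cases it ends with a weighted form of Justice Pursuit \cite{LDB}, which is the linear program
\begin{equation}\label{eq:jp}
\JP(z)\in\argmin_{x\in\R^n}\Big\{\theta\norm x_1+\frac\mu{\sqrt m}\norm{Ax-z}_1\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{Exact decoder}}\label{alg:full}
\begin{algorithmic}
\State \textbf{Inputs:} $y$, $A$, $s$, $\gamma$, $\eps$
\If{$\gamma\le\bar\gamma$}
\State Let $\mathcal W$ contain the predictions from all branches of Algorithm~\ref{alg:score}
\Else
\State $k\gets\lceil256s/\eps^2\rceil$, \ $\gamma'\gets(1-\eps/16)\gamma$
\State $r\gets\sin(\omega y)$, \ $v\gets\eta_\theta(A^\top r/\norm r)$, \ $\tilde x\gets H_k\big(\sqrt{1-\rho^2}\,\gamma\,v/\norm v\big)$
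\State Run Algorithm~\ref{alg:sine} with level $k$ and radius $\gamma'$, from $0$ and from $\tilde x$, until $(3/4)^t\gamma'\le\bar\tau$
\State Let $\mathcal W$ contain $Ax^t$ for the two final iterates
\EndIf
\State \textbf{Output:} any $x\in\{\JP(\unfold(w)):w\in\mathcal W\}$ with $\norm x_0\le s$ and $Ax\equiv y\pmod1$
\end{algorithmic}
\end{algorithm}

The decoder solves at most $C_\eps$ linear programs. Apart from these, it uses at most $C_\eps mn\log(2+\gamma)$ real arithmetic operations and scalar function evaluations.

\section{Mathematical Analysis}\label{sec:analysis}
We begin with two deterministic lemmas. We then analyze the sine descent and the complete decoder, and finish with the lower bound.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is nondecreasing, and $\Lambda(\tau)\sim e^{\omega^2\tau^2}/(2\omega^2\tau^2)$ as $\tau\to\infty$. With $\Lambda_0(\tau)=\sinh(\omega^2\tau^2)/(\omega^2\tau^2)$, we have $1\le\Lambda\le\Lambda_0\le C\Lambda$.
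\end{lemma}
\begin{proof}
Write $p=p_v$ and $\ell=\log p$, and take integrals over one period. We have $\partial_v\ell=(\ell''+\ell'^2)/2$. Integration by parts gives $\int p\ell'\ell'''=-\int p\ell'^2\ell''-\int p\ell''^2$, and hence
\[
J'(v)=\int p\,(\ell''^2+\ell'\ell''')+\int p\,(\ell'\ell'''+2\ell'^2\ell'')=-\int p\,\ell''^2 .
\]
Since $\int p\ell'=0$, the Poincar\'e inequality applied to $\ell'$ yields $J(v)\le-vJ'(v)$. Thus $vJ(v)$ is nonincreasing, and $\Lambda$ is nondecreasing.

Now let $v=\tau^2$. For smooth periodic $f$,
\[
-\int pf\ell'=\E f'(\tau Z)=\E[Zf(\tau Z)]/\tau .
\]
Taking $f=-\ell'$ and using Cauchy--Schwarz gives $J\le\sqrt J/\tau$, so $\Lambda\ge1$. Taking $f(z)=\sin\omega z$ gives $\omega^2\chi(\tau)^2\le J\cdot(1-\chi(\tau)^4)/2$, so $\Lambda\le\Lambda_0$. The series \eqref{eq:p} shows that $J(v)\sim2\omega^2e^{-\omega^2v}$ as $v\to\infty$. The continuous ratio $\Lambda_0/\Lambda$ therefore tends to $1$ at both ends of $(0,\infty)$, and is bounded.
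\end{proof}

\begin{lemma}\label{lem:thresh}
(a) If $x$ is $j$-sparse and $j\le k$, then $\norm{H_k(w)-x}\le(1+\sqrt{j/k})\norm{w-x}_{(j+k)}$ for all $w$.

(b) For all $\sigma\ge0$ and $w,e\in\R^n$, we have $\norm{\eta_{\theta\sigma}(x^*+\sigma w+e)-x^*}\le\sigma d(w)+\norm e$. The same holds for any positive multiple of $x^*$.
\end{lemma}
\begin{proof}
(a) We may assume $k<n$. Let $I$ be a set of size $j$ containing the support of $x$, and let $I'$ be the set retained by $H_k$. Then $H_k(w)-x=(w-x)_{I\cup I'}-w_{I\setminus I'}$. Retained entries are at least as large in magnitude as discarded ones, and $|I\setminus I'|\le(j/k)|I'\setminus I|$. Hence $\norm{w_{I\setminus I'}}^2\le(j/k)\norm{(w-x)_{I'\setminus I}}^2$.

(b) Soft thresholding is nonexpansive, and $\eta_{\theta\sigma}(x^*+\sigma z)=x^*$ for every $z\in\mathcal K$. Take the $z$ closest to $w$. Positive scaling of $x^*$ does not change $\mathcal K$.
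\end{proof}

\subsection{Uniform and stable recovery}
\begin{lemma}\label{lem:direction}
Let $k\ge s$ and $m\ge C\Lambda(\gamma)k(\log(en/s)+\gamma^2)$. With probability at least $1-Ce^{-cm/\Lambda(\gamma)}$, every $4k$-sparse $v$ satisfies $\norm{Av}\le2\sqrt m\norm v$, and every $2k$-sparse $h$ with $\norm h\le\gamma$ satisfies
\[
\Big\|\frac1{\omega m}A^\top\sin(\omega Ah)-\chi(\norm h)\,h\Big\|_{(4k)}\le\frac{\chi(\norm h)\norm h}{40}.
\]
\end{lemma}
\begin{proof}
The first assertion follows from the Gaussian operator norm bound and a union bound over supports. It fails with probability at most $2e^{-cm}$.

Put $f_\tau(z)=\sin(\omega\tau z)/(\omega\tau)$ and $f_0(z)=z$. For $4k$-sparse unit vectors $u,v$, let
\[
X(\tau,u,v)=\tfrac1m\ip{f_\tau(Au)}{Av}-\chi(\tau)\ip uv .
\]
Gaussian integration by parts gives $\E X=0$. Set $c_1=1/240$. It suffices to prove $|X|\le6c_1\chi(\tau)$ for all $\tau\le\gamma$ and all $u,v$.

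First fix $(\tau,u,v)$. If $\omega\tau\le1$, then $\chi(\tau)\ge1/2$ and the summands are bounded by $|\ip{a_i}u\ip{a_i}v|$. Bernstein's inequality bounds $\Pr\{|X|>c_1\chi(\tau)\}$ by $2e^{-cm}$. If $\omega\tau\ge1$, the summands have sub-Gaussian norm at most $C/(\omega\tau)$, and the bound is $2\exp(-cm\omega^2\tau^2\chi(\tau)^2)$. By Lemma~\ref{lem:Lambda}, in both cases
\begin{equation}\label{eq:point}
\Pr\{|X(\tau,u,v)|>c_1\chi(\tau)\}\le2e^{-cm/\Lambda(\gamma)}.
\end{equation}
Let $\phi(z)=\sup_{\tau\le\tau_*}|f_\tau(z)-z|\le2|z|$. By dominated convergence there is an absolute $\tau_*>0$ with $\E\phi(Z)^2\le c_1^2/2$ and $\chi(\tau_*)\ge1-c_1$. For fixed $u$, Bernstein's inequality gives
\begin{equation}\label{eq:small}
\Pr\{\norm{\phi(Au)}>c_1\sqrt m\}\le2e^{-cm}.
\end{equation}

Suppose that the first assertion holds. Then $X$ is $5$-Lipschitz in each of $u$ and $v$ on any fixed support. Since $|\partial_\tau f_\tau(z)|\le2|z|/\tau$, it is also $(8/\tau_*+\omega)$-Lipschitz in $\tau\ge\tau_*$. Take nets of mesh $c_1\chi(\gamma)/(10+8/\tau_*+\omega)$ for the unit sphere on each support of size $\min\{4k,n\}$. Take a grid of the same mesh for $[\tau_*,\gamma]$, including its endpoints when the interval is nonempty, and add the point $\tau=0$. The logarithm of the number of triples is at most $Ck(\log(en/s)+\gamma^2)$. With the stated probability, none of the events in \eqref{eq:point} and \eqref{eq:small} occurs at a net point.

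For $\tau\ge\tau_*$, move $u,v$ to the nets and $\tau$ upwards to the grid. This gives $|X|\le2c_1\chi(\tau)$. For $\tau<\tau_*$ and net points $u,v$, we have $|X(\tau,u,v)-X(0,u,v)|\le3c_1$. Thus for arbitrary $u,v$ we get $|X|\le5c_1\le6c_1\chi(\tau)$.
\end{proof}

This is a restricted approximate invertibility property of the kind used in one-bit sensing \cite{FJPY}. It leads to our first guarantee.

\begin{theorem}\label{thm:uniform}
Let $k\ge16s$ and $m\ge C\Lambda(\gamma)k(\log(en/s)+\gamma^2)$. With probability at least $1-Ce^{-cm/\Lambda(\gamma)}$, the following holds for all $s$-sparse $x^*$, all $k$-sparse $x^0$ with $\norm{x^0-x^*}\le\gamma$, and all $e\in\R^m$ with $\nu:=\norm e/\sqrt m\le\gamma\chi(\gamma)/80$. On input $y=(Ax^*+e)\bmod1$, the iterates of Algorithm~\ref{alg:sine} satisfy
\[
\norm{x^t-x^*}\le(3/4)^t\gamma\qquad\text{for every $t$ with }(3/4)^t\gamma\ge1600\,\nu .
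\]
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:direction}. Suppose that $h=x^*-x^t$ has norm $\tau\le\gamma_t$, and that $\gamma_t\ge1600\nu$. Write $\hat v=v^t/\norm{v^t}$. We claim that
\begin{equation}\label{eq:step}
\norm{h-\tfrac12\gamma_t\hat v}\le\tfrac35\gamma_t .
\end{equation}
This is the triangle inequality when $\tau\le\gamma_t/10$, so assume $\tau>\gamma_t/10$. The function $\tau\chi(\tau)$ is at least $\tau/2$ for $\omega\tau\le1$, and it decreases afterwards. Hence $\tau\chi(\tau)\ge\min\{\tau/2,\gamma\chi(\gamma)\}\ge80\nu$.

By periodicity, $F:=A^\top\sin(\omega(y-Ax^t))/(\omega m)=A^\top\sin(\omega(Ah+e))/(\omega m)$. The noise changes $F$ by at most $2\nu$ in the norm $\norm\cdot_{(4k)}$, so $\norm{F-\chi(\tau)h}_{(4k)}\le\tau\chi(\tau)/20$. Lemma~\ref{lem:thresh}(a) gives $\norm{H_{2k}(F)-\chi(\tau)h}\le\tau\chi(\tau)/10$, and thus $\norm{\hat v-h/\tau}\le1/5$. The left side of \eqref{eq:step} is then at most $|\tau-\gamma_t/2|+\gamma_t/10$, which proves the claim.

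A second use of Lemma~\ref{lem:thresh}(a) gives $\norm{x^{t+1}-x^*}\le\frac54\cdot\frac35\gamma_t=\gamma_{t+1}$. The theorem follows by induction.
\end{proof}

Take $k=16s$ and $x^0=0$. If $\Lambda(\gamma)s\le n$, then Lemma~\ref{lem:Lambda} gives $\gamma^2\le C\log(en/s)$, and the requirement becomes $m\ge C\Lambda(\gamma)s\log(en/s)$. Without noise, $\unfold(Ax^t)=Ax^*$ as soon as $\gamma_t\max_i\norm{a_i}<1/2$. Basis pursuit then returns $x^*$ exactly, because with probability $1-2e^{-cm}$ it recovers all $s$-sparse vectors when $m\ge Cs\log(en/s)$ \cite{Vershynin}.

\subsection{Exact recovery with the explicit constant}
In this subsection $x^*$ is fixed and $m$ satisfies \eqref{eq:main}. Put $M=m/\Lambda(\gamma)\le m$. Since $(1+\eps)^{-1/2}\le1-\eps/4$, we have
\begin{equation}\label{eq:gap}
\sqrt D\le(1-\eps/4)\sqrt M\le(1-\eps/4)\sqrt m .
\end{equation}
We first justify the last line of Algorithm~\ref{alg:full}. The following is a fixed-signal variant of the identifiability result in \cite{PSM}.

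\begin{lemma}\label{lem:unique}
If $m>s$, then almost surely $x^*$ is the only $s$-sparse $x$ with $Ax\equiv y\pmod1$.
\end{lemma}
\begin{proof}
Fix a set $I$ of size $s$ and $z\in\mathbb Z^m$. Suppose that $x$ is supported on $I$ and $Ax=Ax^*+z$. Then $Ax^*_{I^c}+z$ lies in the span of the columns of $A$ indexed by $I$. It is independent of these columns, so outside a null event it must vanish. Outside another null event, this forces $x^*_{I^c}=0$ and $z=0$. Linear independence of the columns then gives $x=x^*$. There are countably many pairs $(I,z)$.
\end{proof}

The next lemma is in the spirit of corrupted sensing \cite{FM}. We need it for corruptions that depend on $A$.

\begin{lemma}\label{lem:jp}
There are $\mu\ge1$ and $\zeta\in(0,1)$, depending only on $\eps$, such that with probability at least $1-6e^{-c_\eps m}$ the following holds. For every $e$ with $\norm e_0\le\zeta m$, the vector $x^*$ is the unique minimizer in \eqref{eq:jp} for $z=Ax^*+e$.
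\end{lemma}
\begin{proof}
Choose $\mu\ge1$ with $\E\min\{Z^2,\mu^2\}\ge1-\kappa$. Then choose $\zeta\le\kappa/\mu^2$ with $\zeta(1+\log(2/\zeta))\le\kappa^2/12$. Fix the support $E$ of $e$ and the signs of its entries, and let
\[
\mathcal U=\{u:\ \norm u\le1,\ \norm u_\infty\le\mu/\sqrt m,\ u_i=-\mu\sgn(e_i)/\sqrt m\text{ for }i\in E\}.
\]
By the subgradient inequality, moving from $x^*$ to $x^*+v$ increases the objective by at least $N(v)+\max_{u\in\mathcal U}\ip u{Av}$. This expression is positively homogeneous, so it suffices to show that it is positive on the unit sphere.

We apply \eqref{eq:gordon}. Let $\bar g$ be $g_{E^c}$ with its entries clipped to $[-\mu,\mu]$. The variables $\bar g_i^2$ are independent and nonnegative, have second moments at most $3$, and have total mean at least $(1-2\kappa)m$. The lower-tail Bernstein bound gives $\norm{\bar g}^2\ge(1-3\kappa)m$, except with probability $e^{-\kappa^2m/6}$. Give $u$ its prescribed values on $E$, and set
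\[
u_{E^c}=(1-\kappa)\,\bar g/\max\{\sqrt m,\norm{\bar g}\}.
\]
Then $\norm u^2\le(1-\kappa)^2+\mu^2\zeta\le1$, so $u\in\mathcal U$. Except with further probability $2e^{-\kappa^2m/2}$, we have $\ip{g_E}{u_E}\ge-\kappa\sqrt m$ and $d(-\xi)\le\sqrt D+\kappa\sqrt m$. Since $g_i\bar g_i\ge\bar g_i^2$, it follows that $\ip gu\ge(1-5\kappa)\sqrt m$. By convexity, $d(-\norm u\xi)\le\max\{d(0),d(-\xi)\}$. For every unit $v$, equations \eqref{eq:d} and \eqref{eq:gap} now give
\[
\ip gu+\norm u\ip\xi v+N(v)\ge\ip gu-d(-\norm u\xi)\ge(1-6\kappa)\sqrt m-\sqrt D\ge2\kappa\sqrt m .
\]
By \eqref{eq:gordon} with $t=\kappa\sqrt m$, the failure probability for this signed support is at most $6e^{-\kappa^2m/6}$. There are at most $\exp\{\zeta m(1+\log(2/\zeta))\}\le e^{\kappa^2m/12}$ signed supports.
\end{proof}

It remains to show that $\mathcal W$ contains a good prediction. Consider any process that explores $A$ in rounds $t=0,\dots,T$ as follows. The auxiliary vectors $\tilde g_t\in\R^m$ and $\tilde\xi_t\in\R^n$ are standard Gaussian, independent of each other and of $A$.
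\begin{enumerate}
\item Choose $h^t\in\R^n$ as a function of the history. Let $q_t$ be its normalized component orthogonal to $h^0,\dots,h^{t-1}$. Add $Aq_t$ and $\tilde g_t$ to the history.
\item Choose $r^t\in\R^m$ as a function of the history. Let $u_t$ be its normalized component orthogonal to $r^0,\dots,r^{t-1}$. Add $A^\top u_t$ and $\tilde\xi_t$ to the history.
\end{enumerate}
Put $Q_t=\spn(q_0,\dots,q_t)$ and $U_t=\spn(u_0,\dots,u_{t-1})$. Let $\alpha^t=(\ip{q_j}{h^t})_{j=0}^T$ and $\beta^t=(\ip{u_j}{r^t})_{j=0}^T$, so that $\norm{\alpha^t}=\norm{h^t}$ and $\norm{\beta^t}=\norm{r^t}$. The next lemma is the conditioning technique of \cite{Bolthausen,BM,LW}.

\begin{lemma}\label{lem:cond}
There are independent standard Gaussian matrices $G\in\R^{m\times(T+1)}$ and $\Xi\in\R^{n\times(T+1)}$, and a matrix $W\in\R^{(T+1)\times(T+1)}$ with $\Pr\{|W_{jl}|>z\}\le2e^{-z^2/2}$ for $z\ge0$, such that for every $t\le T$,
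\begin{align}
\Pi_{U_t}^\perp Ah^t&=\Pi_{U_t}^\perp G\alpha^t,\label{eq:forward}\\
A^\top r^t&=\Xi\beta^t+\sum_{j\le t}\big(G^\top r^t-W\beta^t\big)_j\,q_j .\label{eq:backward}
\end{align}
\end{lemma}
\begin{proof}
Define the columns of $G$ and $\Xi$ by
\[
g_t=\Pi_{U_t}^\perp Aq_t+\Pi_{U_t}\tilde g_t,\qquad
\xi_t=\Pi_{Q_t}^\perp A^\top u_t+\Pi_{Q_t}\tilde\xi_t,
\]
except that $g_t=\tilde g_t$ if $q_t=0$, and $\xi_t=\tilde\xi_t$ if $u_t=0$.

At any moment, let $U$ and $Q$ be the spans of the vectors multiplied so far by $A^\top$ and by $A$. Given the history, $\Pi_U^\perp A\Pi_Q^\perp$ is standard Gaussian on the corresponding space of matrices, and the rest of $A$ is known. This follows by induction: each step reveals one orthogonal component of this Gaussian matrix, chosen from the past, and leaves the complementary component independent. Thus each of $g_0,\xi_0,g_1,\dots$ is standard Gaussian given the preceding history, and is determined by the history just after its step. They are therefore independent.

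For $j\le t$ and $q_j\ne0$ we have $\Pi_{U_t}^\perp Aq_j=\Pi_{U_t}^\perp g_j$, which gives \eqref{eq:forward}. In the same way $\Pi_{Q_t}^\perp A^\top r^t=\Pi_{Q_t}^\perp\Xi\beta^t$. Set $W_{jl}=\ip{q_j}{\tilde\xi_l}$ for $j\le l$, and $W_{jl}=\ip{\tilde g_j}{u_l}$ for $j>l$. Each entry is conditionally a centered Gaussian of variance at most $1$. If $q_j$ and $u_l$ are nonzero, then
\[
\ip{Aq_j}{u_l}=\ip{g_j}{u_l}+\ip{q_j}{\xi_l}-W_{jl}.
\]
Indeed, for $j\le l$ we have $u_l\perp U_j$ and $q_j\in Q_l$, while for $j>l$ we have $u_l\in U_j$ and $q_j\perp Q_l$. Multiplying by $\beta_l^t$ and summing over $l$ verifies the components of \eqref{eq:backward} in $Q_t$.
\end{proof}

\begin{lemma}\label{lem:large}
There is $\bar\gamma\ge1$, depending only on $\eps$, such that the following holds for $\gamma>\bar\gamma$. With probability at least $1-C_\eps e^{-c_\eps M}$, some $w\in\mathcal W$ satisfies $\norm{w-Ax^*}\le2\bar\tau\sqrt m$.
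\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Lambda}, we can choose $\bar\gamma\ge1$ so that all $\gamma>\bar\gamma$ satisfy
\[
2\omega^2\gamma^2\chi(\gamma)^2\Lambda(\gamma)\ge1-\kappa,\qquad
\Lambda(\gamma)\ge C\eps^{-2}(1+\gamma^2)\Lambda(\gamma').
\]
For $C$ large enough, the second inequality and \eqref{eq:Dbounds} give the hypothesis of Theorem~\ref{thm:uniform} at level $k$ and radius $\gamma'$. That theorem holds for all starting points simultaneously, and on its event $\norm{A(x^t-x^*)}\le2\sqrt m\norm{x^t-x^*}$. It therefore suffices to show that $0$ or $\tilde x$ is within $\gamma'$ of $x^*$. The origin works when $\tau=\norm{x^*}\le\gamma'$, so assume $\tau\in[\rho\gamma,\gamma]$.

Apply Lemma~\ref{lem:cond} with a single round, $h^0=x^*$ and $r^0=r$. Then $r=\sin(\omega\tau g_0)$ and
\[
A^\top r/\norm r=b\,q_0+\xi_0,\qquad q_0=x^*/\tau,\qquad b=\ip{g_0}r/\norm r-W_{00}.
\]
The summands of $\ip{g_0}r$ have mean $\omega\tau\chi(\tau)$ and sub-Gaussian norm at most $C$. As $\omega\tau\ge1$, we have $2\omega^2\tau^2\chi(\tau)^2\ge2\omega^2\gamma^2\chi(\gamma)^2\ge(1-\kappa)/\Lambda(\gamma)$. Hence, except with probability $Ce^{-c\kappa^2M}$,
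\[
\ip{g_0}r\ge(1-\kappa)m\omega\tau\chi(\tau),\quad
\norm r^2\le(1+\kappa)\frac m2,\quad
|W_{00}|\le\kappa\sqrt M,\quad
d(\xi_0)\le\sqrt D+\kappa\sqrt M .
\]
These bounds and \eqref{eq:gap} give $b\ge(1-3\kappa)\sqrt M$ and $d(\xi_0)\le(1-7\kappa)\sqrt M\le\rho b$, because $\rho=1-4\kappa$.

By Lemma~\ref{lem:thresh}(b), $\norm{v-bq_0}\le\rho b$. Thus $v\ne0$ and $2b\ip v{q_0}\ge\norm v^2+(1-\rho^2)b^2$. It follows that $\ip v{q_0}\ge\sqrt{1-\rho^2}\norm v$, and so
\[
\Big\|x^*-\sqrt{1-\rho^2}\,\gamma\frac v{\norm v}\Big\|^2\le\tau^2+(1-\rho^2)(\gamma^2-2\gamma\tau)\le\rho^2\gamma^2 .
\]
For the last inequality, note that the middle expression is convex in $\tau$, and check the endpoints $\rho\gamma$ and $\gamma$, using $\rho\ge1/2$. Lemma~\ref{lem:thresh}(a) now gives $\norm{\tilde x-x^*}\le(1+\eps/16)\rho\gamma\le\gamma'$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $\gamma\le\bar\gamma$. With probability at least $1-C_\eps e^{-c_\eps m}$, some $w\in\mathcal W$ satisfies $\norm{w-Ax^*}\le3\bar\tau\sqrt m$.
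\end{lemma}
\begin{proof}
\emph{Choice of a branch.} Set $h^t=x^*-x^t$. Follow the branch of Algorithm~\ref{alg:score} in which $\tau_t$ is the net point closest to $\norm{h^t}$, and $b^t$ is the net point closest to
\[
b_*^t=\Pi_{U_t}(Ax^*-G\alpha^t).
\]
Ties are broken by a fixed rule. The vectors $Ax^*$, $Ax^t=Ax^*-Ah^t$ and $G\alpha^t$ are determined by the history once $Aq_t$ and $\tilde g_t$ have been revealed. The iterate $x^{t+1}$ is determined once $A^\top u_t$ has been revealed. So this branch is a process to which Lemma~\ref{lem:cond} applies. The decoder need not identify it, since it runs all branches. By \eqref{eq:forward},
\begin{equation}\label{eq:resid}
Ax^*-w^t=G\alpha^t+(b_*^t-b^t),\qquad Ax^*=G\alpha^0 .
\end{equation}

\emph{A good event.} With probability at least $1-C_\eps e^{-c_\eps m}$, the following statements hold.
\begin{enumerate}
\item[(i)] $\norm G\le2\sqrt m$ and $\norm W\le\delta\sqrt m$.
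\item[(ii)] For every $\alpha\in\R^{T+1}$ with $\tau=\norm\alpha\in[\bar\tau,\bar\gamma]$,
\[
\norm{G^\top\psi_\tau(G\alpha)/m-\alpha}\le\delta,\qquad
\norm{\psi_\tau(G\alpha)}/\sqrt m\le\tau\sqrt{\Lambda(\tau)}+\delta .
\]
\item[(iii)] $d(\Xi\beta)\le\sqrt D+\delta\sqrt m$ for every unit $\beta\in\R^{T+1}$.
\end{enumerate}
To prove this we may assume $m\ge C_\eps$, as the probability bound is otherwise vacuous. Statement (i) is then standard.

For fixed $\alpha$, Gaussian integration by parts and \eqref{eq:psi} give $\E G^\top\psi_\tau(G\alpha)/m=\alpha$ and $\E\norm{\psi_\tau(G\alpha)}^2/m=\tau^2\Lambda(\tau)$. Since $|\psi_\tau|\le L$, Hoeffding's inequality gives (ii) with $\delta/2$ in place of $\delta$, except with probability $C_\eps e^{-c_\eps m}$. On (i), the map $\alpha\mapsto\psi_{\norm\alpha}(G\alpha)/\sqrt m$ is $3L$-Lipschitz on the set in question. The function $\tau\sqrt{\Lambda(\tau)}$ is smooth on $[\bar\tau,\bar\gamma]$. A union bound over a net of size $C_\eps$ therefore proves (ii).

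For (iii), use \eqref{eq:d} to write $\sup_\beta d(\Xi\beta)$ as the supremum of $\ip{\Xi\beta}v-N(v)$ over $\norm\beta=1$ and $\norm v\le1$. For such pairs,
\[
\norm{v\beta^\top-v'\beta'^\top}_F^2=\norm{v-v'}^2+\ip v{v'}\norm{\beta-\beta'}^2\le\norm{v-v'}^2+\norm{\beta-\beta'}^2 .
\]
Compare with $\ip\xi v+\ip{g'}\beta-N(v)$, where $\xi$ and $g'$ are independent standard Gaussian vectors. Sudakov--Fernique bounds the expected supremum by $\sqrt D+\sqrt{T+1}$. The supremum is a $1$-Lipschitz function of $\Xi$, so concentration proves (iii).

\emph{Contraction.} Work on this event, and suppose that $\tau=\norm{h^t}\le\gamma$. Then $\norm{b_*^t}\le4\bar\gamma\sqrt m$, and therefore $\norm{b_*^t-b^t}\le\delta\sqrt m$. If $\tau\le\bar\tau$, then \eqref{eq:resid} gives $\norm{Ax^*-w^t}\le3\bar\tau\sqrt m$, and we are done.

Otherwise $|\tau_t-\tau|\le\delta$. By periodicity, $r^t=\psi_{\tau_t}(Ax^*-w^t)$, so \eqref{eq:resid} gives $\norm{r^t-\psi_\tau(G\alpha^t)}\le2L\delta\sqrt m$. With (i) and (ii), this implies
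\[
\norm{G^\top r^t/m-\alpha^t}\le(1+4L)\delta,\qquad
\sigma_t\sqrt m\le\min\big\{L,\ \tau\sqrt{\Lambda(\tau)}+(1+2L)\delta\big\}.
\]
Also $\norm{W\beta^t}/m\le L\delta$. Since $h^t=\sum_{j\le t}\alpha_j^tq_j$, equation \eqref{eq:backward} becomes
\[
x^t+A^\top r^t/m=x^*+\sigma_t\Xi\beta+e,\qquad\norm e\le(1+5L)\delta,
\]
where $\beta$ is a unit vector with $\beta^t=\norm{r^t}\beta$. We now use Lemma~\ref{lem:thresh}(b), statement (iii), the inequality $\Lambda(\tau)\le\Lambda(\gamma)$ and \eqref{eq:gap}:
\[
\norm{h^{t+1}}\le\sigma_t(\sqrt D+\delta\sqrt m)+\norm e
\le\tau\sqrt{\frac{\Lambda(\gamma)D}m}+(2+8L)\delta
\le\Big(1-\frac\eps4\Big)\tau+\frac{\eps\bar\tau}8\le\rho\tau .
\]
As $\norm{h^0}\le\gamma$ and $\rho^T\gamma\le\bar\tau$, the case $\tau\le\bar\tau$ occurs at some $t\le T$.
\end{proof}

Combining these lemmas gives the main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there are $c_\eps,C_\eps>0$ with the following property. Let $1\le s\le n$ and $\gamma>0$, and fix an $s$-sparse $x^*$ with $\norm{x^*}\le\gamma$. If
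\[
m\ge(1+\eps)\,\Lambda(\gamma)\,D(s,n),
\]
then Algorithm~\ref{alg:full} returns exactly $x^*$ from $y=Ax^*\bmod1$, with probability at least $1-C_\eps e^{-c_\eps m/\Lambda(\gamma)}$. In particular, it suffices that
\[
m\ge2(1+\eps)\,\frac{\sinh(4\pi^2\gamma^2)}{4\pi^2\gamma^2}\,s\log\frac{en}s .
\]
\end{theorem}
\begin{proof}
Intersect the events of Lemmas~\ref{lem:unique} and~\ref{lem:jp} with that of Lemma~\ref{lem:large} or~\ref{lem:bounded}, according to the value of $\gamma$. Lemma~\ref{lem:unique} applies because $m>D\ge s$. Some $w\in\mathcal W$ satisfies $\norm{w-Ax^*}\le3\bar\tau\sqrt m$. At most $36\bar\tau^2m=\zeta m$ of its coordinates have error at least $1/2$. Hence $\norm{\unfold(w)-Ax^*}_0\le\zeta m$, and $\JP(\unfold(w))=x^*$. This candidate passes the final check, and by Lemma~\ref{lem:unique} no other vector does. The last assertion follows from Lemma~\ref{lem:Lambda} and \eqref{eq:Dbounds}.
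\end{proof}

\subsection{A matching bound for low-degree tests}
Fix $\eps\in(0,1]$. Draw a uniform support $S$ of size $s$. Independently, draw the entries of $x^*$ on $S$ from any permutation-invariant distribution, discrete or continuous, on
\[
\{z\in\R^s:\ \norm z=\gamma,\ \norm z_\infty^2\le(1+\eps/8)\gamma^2/s\}.
\]
Under $\PP$ we observe $(A,y)$ with $y=Ax^*\bmod1$. Under $\QQ$, the matrix $A$ and the vector $y$ have the same marginals as under $\PP$, but are independent. Thus the $y_i$ are i.i.d.\ with density $p_{\gamma^2}$. For $m>s$, an exact decoder distinguishes $\PP$ from $\QQ$, since under $\QQ$ there is almost surely no consistent $s$-sparse vector.

A \emph{test of degree $\Delta$} is a function $f\in L^2(\QQ)$ that is a polynomial of degree at most $\Delta$ in $A$ for each $y$. To bound such tests, we first estimate how much a small part of the signal reveals about one observation.

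\begin{lemma}\label{lem:renyi}
For every $\gamma_{\min}>0$ there is $u_0=u_0(\eps,\gamma_{\min})\in(0,\gamma_{\min}^2/2]$ such that, for all $V\ge\gamma_{\min}^2$, $0\le u\le u_0$ and $0<\lambda\le1$,
\[
F(u):=\E\int_0^1p_{V-u}(z-\sqrt uZ)^{1+\lambda}\,p_V(z)^{-\lambda}\,dz
\le1+\Big(1+\frac\eps8\Big)\frac{\lambda(1+\lambda)}2\,uJ(V).
\]
\end{lemma}
\begin{proof}
Let $\Gamma_uf(z)=\E f(z+\sqrt uZ)$. This operator is self-adjoint on the circle. The heat equation gives
\[
\partial_u\Gamma_u\big(p_{V-u}^{1+\lambda}\big)=\tfrac12\lambda(1+\lambda)\,\Gamma_u\big(p_{V-u}^{\lambda-1}(p_{V-u}')^2\big).
\]
Thus $F(0)=1$ and
\[
F'(u)=\frac{\lambda(1+\lambda)}2\int_0^1\frac{p_{V-u}'(z)^2}{p_{V-u}(z)}\;
\E\Big[\Big(\frac{p_{V-u}(z)}{p_V(z+\sqrt uZ)}\Big)^\lambda\Big]\,dz .
\]
By \eqref{eq:p} and positivity, $\log p_v(z)$ is Lipschitz in $(v,z)$ on $v\ge\gamma_{\min}^2/2$, with some constant $L'$. The expectation inside the integral is at most $\E e^{L'(u+\sqrt u|Z|)}$, which tends to $1$ as $u\to0$. The function $\log J(v)+\omega^2v$ is continuous on the same half-line and has a finite limit at infinity, so it is uniformly continuous. Hence $J(V-u)/J(V)\to1$ uniformly in $V$. Choose $u_0$ small and integrate the bound on $F'$.
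\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1]$, $a\in(0,1/4]$ and $\gamma_{\min}>0$. There is $c_0>0$ such that the following holds as $n\to\infty$. If
\[
s\le n^a,\qquad\gamma\ge\gamma_{\min},\qquad
m\le\min\big\{n,\ (2-\eps)(1-\sqrt a)^2\Lambda(\gamma)\,s\log n\big\},
\]
then, uniformly over tests $f$ of degree $\Delta\le c_0s/\gamma^2$,
\[
|\E_\PP f-\E_\QQ f|\le o(1)\sqrt{\Var_\PP f+\Var_\QQ f}.
\]
\end{theorem}
\begin{proof}
Put $V=\gamma^2$, $j_0=\lfloor u_0s/(2V)\rfloor$ and $c_0=u_0/16$, so that $\Delta\le(j_0+1)/8$. Also put
\[
\lambda=\frac{\sqrt a}{1-\sqrt a}\le1,\qquad b=\frac{\eps\sqrt a}4,\qquad K_j=n^{(1-a)j}.
\]
We will use $\lambda(1+\lambda)(1-\sqrt a)^2=\sqrt a$ and $\lambda(1-a)=\sqrt a+a$.

\emph{Truncation.} Let $\PP_S$ denote $\PP$ conditioned on $S$, and let $A_I$ denote the columns of $A$ indexed by $I$. For $I\subset S$ with $1\le|I|=j\le j_0$, the likelihood ratio of $(A_I,y)$ under $\PP_S$ with respect to $\QQ$ is
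\[
\mathcal L_I=\E_{x^*}\prod_{i=1}^m\frac{p_{V-\norm{x_I^*}^2}(y_i-\ip{a_i}{x_I^*})}{p_V(y_i)} .
\]
Here $\norm{x_I^*}^2\le(1+\eps/8)Vj/s\le u_0$. Jensen's inequality, Lemma~\ref{lem:renyi} and $(1+\eps/8)^2(1-\eps/2)\le1-\eps/4$ give
\begin{equation}\label{eq:moment}
\E_{\PP_S}\mathcal L_I^\lambda=\E_\QQ\mathcal L_I^{1+\lambda}
\le\exp\Big\{\Big(1+\frac\eps8\Big)^2\frac{\lambda(1+\lambda)\,mj}{2s\Lambda(\gamma)}\Big\}\le n^{(\sqrt a-b)j}.
\end{equation}
Let $\mathcal E$ be the event that $\mathcal L_I\le K_{|I|}$ for all such $I\subset S$. By Markov's inequality,
\[
\PP(\mathcal E^c)\le\sum_{j\ge1}s^jK_j^{-\lambda}n^{(\sqrt a-b)j}\le\sum_{j\ge1}n^{-bj}=o(1).
\]

\emph{Hermite expansion.} Assume $\E_\QQ f=0$. Write $f=\sum_{|\alpha|\le\Delta}f_\alpha(y)\He_\alpha(A)$ in the orthonormal Hermite basis, so that $\Var_\QQ f=\sum_\alpha\E f_\alpha(y)^2$. Define
\[
\ell_{S,\alpha}(y)=\E_{\PP_S}[\He_\alpha(A)\mathbf 1_{\mathcal E}\mid y],\qquad
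B=\sum_{1\le|\alpha|\le\Delta}\E_y\big(\E_S\ell_{S,\alpha}(y)\big)^2 .
\]
The law of $y$ is the same under $\QQ$ and every $\PP_S$, and $\E f_0(y)=0$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:onE}
|\E_\PP f\mathbf 1_{\mathcal E}|\le\big(\sqrt{\PP(\mathcal E^c)}+\sqrt B\big)\sqrt{\Var_\QQ f}.
\end{equation}
The function $\ell_{S,\alpha}$ vanishes if $\alpha$ involves a column outside $S$. If $\alpha$ involves only columns in $S\cap S'$, then $\ell_{S,\alpha}=\ell_{S',\alpha}$, by a permutation that maps $S$ to $S'$ and fixes their intersection pointwise. For independent supports $S,S'$, we obtain
\[
B=\sum_{j\ge1}\Pr\{|S\cap S'|=j\}\,B_j,\qquad\Pr\{|S\cap S'|\ge j\}\le(s^2/n)^j .
\]
Here $B_j$ is the sum of $\E\ell_{S,\alpha}^2$ over those $\alpha$ with $1\le|\alpha|\le\Delta$ that involve only the columns of a fixed $I\subset S$ of size $j$.

\emph{Small overlaps.} Let $j\le j_0$. The restriction of $\PP_S$ to $\mathcal E$ has a marginal on $(A_I,y)$ whose density with respect to $\QQ$ is at most $\mathcal L_I\mathbf 1\{\mathcal L_I\le K_j\}$. Bessel's inequality and \eqref{eq:moment} give
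\[
B_j\le\E_\QQ\big[\mathcal L_I^2\mathbf 1\{\mathcal L_I\le K_j\}\big]\le K_j^{1-\lambda}n^{(\sqrt a-b)j}=n^{(1-2a-b)j}.
\]
These overlaps contribute at most $\sum_{j\ge1}n^{-bj}=o(1)$ to $B$.

\emph{Large overlaps.} Conditional Jensen gives $\E\ell_{S,\alpha}^2\le1$. Counting multi-indices, we find $B_j\le(ms+1)^\Delta\le n^{2\Delta}$. The overlaps $j>j_0$ contribute at most $n^{2\Delta-(j_0+1)/2}\le n^{-1/4}$. Thus $B=o(1)$.

Finally, $|\E_\PP f\mathbf 1_{\mathcal E^c}|\le\sqrt{\PP(\mathcal E^c)}\,(\sqrt{\Var_\PP f}+|\E_\PP f|)$. Adding this to \eqref{eq:onE} and rearranging proves the theorem.
\end{proof}

When $s=n^{o(1)}$, we may take $a$ arbitrarily small. Theorems~\ref{thm:main} and~\ref{thm:lower} then meet at $m=(2+o(1))\Lambda(\gamma)s\log n$, provided this number is at most $n$ and $\gamma$ is bounded away from zero. The excluded degrees are superlogarithmic as soon as $s/(\gamma^2\log n)\to\infty$.

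\section{Discussion}\label{sec:disc}
We have shown that a sparse signal can be recovered exactly and efficiently from Gaussian modulo measurements, with no initial estimate and no restriction on the number of periods. The number of measurements is the linear count multiplied by the explicit factor $\Lambda(\gamma)$.

There are three limitations. First, the number of branches in Algorithm~\ref{alg:score} is independent of the dimensions but grows very quickly as $\eps\to0$. Algorithm~\ref{alg:sine} is the one suited to implementation, and we have not evaluated either numerically. It would be useful to replace the grid search by an explicit correction while retaining all sparsity levels. Second, the explicit constant is proved for a fixed signal and noiseless data, while the uniform and noisy guarantee loses an absolute factor. Third, our lower bound concerns low-degree tests, and its constant matches only for $s=n^{o(1)}$. Lattice methods can outperform such tests on noiseless problems \cite{SZB}. Whether they can beat $\Lambda(\gamma)$ for continuous amplitudes and $m\ll n$ remains open.

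\end{document}
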